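\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{Structural break analysis for the spectrum of Gaussian curves\\ with arbitrarily moving eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypothesis that the $d$ largest covariance eigenvalues of a functional time series stay constant places no restriction on the eigenfunctions. This paper determines which breaks can be detected when every observation may have its own, arbitrary eigenfunctions. The $n$ curves are assumed Gaussian and weakly dependent, with constant mean, bounded trace and separated leading eigenvalues, and the break lies away from the ends of the sample. Three regimes appear. If the remaining eigenvalues stay below a known level $\gamma<\lambda_d$ and are constant on either side of the break, the optimal detection rate is still $n^{-1/2}$. If they move freely below $\gamma$, the optimal rate for the $j$th eigenvalue is $n^{-\beta_j}$ up to logarithmic factors, where
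\[
\beta_j=\frac1\pi\arccos\frac{2/\lambda_j-1/\lambda_1}{2/\gamma-1/\lambda_1}.
\]
Without a gap below $\lambda_d$, the optimal rate for the vector of leading eigenvalues is $(\log n)^{-2}$. All three rates are attained by tests that use only the norms of the centered curves. If the distribution of the scores is left unspecified, no test has worst-case power above its size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The covariance operator of a random curve carries two kinds of information. Its eigenfunctions give the shapes in which the curve deviates from its mean, and its eigenvalues give the sizes of these deviations. When curves are recorded over time either may change, and one would like to know whether the sizes did. Aue, Rice and S\"onmez (2018), hereafter ARS, give each of $n$ curves its own covariance operator, collect the $d$ largest eigenvalues of the $i$th operator in a vector $\Lambda^{(i)}$, and test
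\[
H_0\colon \Lambda^{(1)}=\cdots=\Lambda^{(n)}
\]
against a single break.

This hypothesis says nothing about the eigenfunctions, nor about the \emph{trailing} eigenvalues, those of index above $d$. The tests of ARS are calibrated under stationarity, which is a small part of $H_0$, and one rotation of two eigenfunctions is enough to make them reject. The reason is that an average of operators with a common spectrum usually has a different spectrum. If the eigenfunctions may change from each curve to the next, even local averaging fails, since every operator is seen through a single observation. It is then not clear that $H_0$ can be tested at all.

In this paper it is shown that, for Gaussian curves, it can, and the order of the smallest detectable break is found. The standing assumptions are a constant mean, bounded traces, summable serial correlations, separated leading eigenvalues and a break date away from the ends of the sample. The eigenfunctions are arbitrary throughout. The answer depends on what the trailing eigenvalues may do.
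\begin{center}
\begin{tabular}{cll}
\hline
Setting & Trailing eigenvalues & Optimal detection rate\\ \hline
A & at most $\gamma<\lambda_d$, constant on each segment & $n^{-1/2}$\\
B & at most $\gamma<\lambda_d$, otherwise arbitrary & $n^{-\beta_j}$ for $\lambda_j$, up to logarithms\\
C & arbitrary & $(\log n)^{-2}$ for $(\lambda_1,\ldots,\lambda_d)$\\ \hline
\end{tabular}
\end{center}
Here $\gamma$ is known, and $\beta_j\in(0,1/2)$ is given in \eqref{beta}. For the largest eigenvalue it reads
\[
\beta_1=\frac2\pi\arctan\sqrt{1-\gamma/\lambda_1}.
\]
Thus the spectral gap, which in principal component analysis usually affects constants, here determines the exponent. A distributional assumption cannot be avoided: without one, even breaks of fixed size escape detection.

The closest earlier work, apart from ARS, is Dette and Kutta (2021). They test for relevant changes in eigenvalues and eigenfunctions of a series that is stationary before and after one break, so the eigenfunctions may move once. Eigenvalue break tests for vector data are given by Kao et al.\ (2018) and, for spiked models, by D\"ornemann and Paul (2024). Moen (2024) derives minimax rates for detecting a change in a covariance matrix. None of these papers covers eigenfunctions that move without restriction, and no detection rate for that problem seems to be known.

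The proofs draw on several older ideas. The eigenfunctions are incidental parameters in the sense of Neyman and Scott (1948), and they are removed by passing to norms. Recovering eigenvalues from norms is a problem of analytic continuation, where power laws governed by harmonic measure are classical; see Trefethen (2020). In particular, Brown and Grabovsky (2024) obtain an arcsine exponent for the deterministic extrapolation of completely monotone functions. The three-lines theorem was used for minimax rates by Polyanskiy et al.\ (2017). The weight functions below are of the type introduced by Carleman (1926), and poles are located by Prony's method applied to contour integrals, as in Sakurai and Sugiura (2003). Estimating $\lambda_1$ from norms is also related to tail index estimation, where rates depend on a second-order parameter (Hall and Welsh, 1984).

Section \ref{sec:frame} sets up the model and constructs the eigenvalue estimators. Section \ref{sec:breaks} gives the tests and shows that their rates cannot be improved. Section \ref{sec:data} evaluates the exponents for a temperature spectrum, and Section \ref{sec:conc} lists what remains open. The proofs are in Appendices \ref{app:a} and \ref{app:b}. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2([0,1])$, $|\cdot|$ is the maximum norm on $\mathbb{R}^d$, $\ii$ is the imaginary unit, and $Z_1,Z_2,\ldots$ are independent standard normal variables. The 1-Wasserstein distance $W$ between two laws on $[0,\infty)$ is the $L^1$ distance between their distribution functions.

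\section{Framework}\label{sec:frame}

The observations are
\begin{equation}\label{model}
X_i=\mu+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with unknown $\mu\in L^2([0,1])$ and centered errors $\varepsilon_i$. Let $\Gamma_i$ be the covariance operator of $\varepsilon_i$, with eigenvalues $\lambda_1^{(i)}\ge\lambda_2^{(i)}\ge\cdots$ and eigenfunctions $\varphi_k^{(i)}$, and put $\Lambda^{(i)}=(\lambda_1^{(i)},\ldots,\lambda_d^{(i)})$. All of these may depend on $n$. Fix $d\ge1$, constants $T,\gamma>0$ and $R\ge1$, and a compact set
\[
\cK\subset\{\Lambda\in\mathbb{R}^d\colon \lambda_1>\cdots>\lambda_d>\gamma\}.
\]

\begin{assumption}\label{as}
The errors $\varepsilon_1,\ldots,\varepsilon_n$ are jointly Gaussian, and for every $i$

(a) $\operatorname{tr}(\Gamma_i)\le T$ and $\Lambda^{(i)}\in\cK$;

(b) $\sum_{i'=1}^n\rho_{i,i'}\le R$, where $\rho_{i,i'}=\sup_{f,g}|\mathrm{Corr}(\langle\varepsilon_i,f\rangle,\langle\varepsilon_{i'},g\rangle)|$.
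\end{assumption}

Independent curves satisfy (b) with $R=1$. For a dependent example, let $\varepsilon_i=\sum_k(\lambda_k^{(i)})^{1/2}\xi_{i,k}\varphi_k^{(i)}$, where the sequences $(\xi_{i,k})_i$ are independent standardized Gaussian AR(1) processes with coefficients bounded in modulus by $\phi<1$. Then $\rho_{i,i'}\le\phi^{|i-i'|}$, whatever the eigenfunctions are.

A stretch of consecutive curves is called a \emph{segment with leading spectrum} $\Lambda$ if $\Lambda^{(i)}=\Lambda$ throughout the stretch and the condition of the relevant setting holds there.
\begin{itemize}\itemsep-.3ex
\item {\it Setting A:} $\lambda_{d+1}^{(i)}\le\gamma$, and the trailing eigenvalues do not depend on $i$.
\item {\it Setting B:} $\lambda_{d+1}^{(i)}\le\gamma$.
\item {\it Setting C:} no further condition.
\end{itemize}

Sample eigenvalues are unsuitable already in Setting A. Let the curves be independent, and rotate the first two eigenfunctions in their plane by an angle $\vartheta\in(0,\pi/2)$ at time $n/2$. Then $H_0$ holds, but the average of the two covariance operators has largest eigenvalue $\lambda_1-(\lambda_1-\lambda_2)\sin^2(\vartheta/2)$. At the midpoint of the sample, the first coordinate of the CUSUM process of ARS is therefore $\frac12\sqrt n\{(\lambda_1-\lambda_2)\sin^2(\vartheta/2)+o_P(1)\}$, which diverges.

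The variables $Y_i=\|\varepsilon_i\|^2/2$ do not have this defect. The law of $Y_i$ is that of $\frac12\sum_k\lambda_k^{(i)}Z_k^2$ and does not involve the eigenfunctions. Suppose that the whole sample is a segment with leading spectrum $\Lambda$, and let $\nu$ be the average of the laws of $Y_1,\ldots,Y_n$. Its moment generating function $F$ satisfies
\begin{equation}\label{mgf}
F(z)^2=\frac{H(z)^2}{\prod_{j\le d}(1-z\lambda_j)},\qquad
H(z)=\frac1n\sum_{i=1}^n\prod_{k>d}\big(1-z\lambda_k^{(i)}\big)^{-1/2},
\end{equation}
for $\re z<1/\lambda_1$. Put $\hat Y_i=\|X_i-\bar X\|^2/2$, where $\bar X$ is the sample mean. Let $\hat\nu$ be the empirical law of the $\hat Y_i$, and let $\hat F(z)=n^{-1}\sum_ie^{z\hat Y_i}$. The trace test of ARS uses averages of the $\hat Y_i$, whereas the estimators below use their whole distribution.

In Settings A and C a minimum distance fit suffices. Let $\cN_A$ be the set of pairs $(\Lambda,\nu)$ in which $\nu$ is the law of $\frac12\sum_ks_kZ_k^2$ for some $s_1\ge s_2\ge\cdots\ge0$ with
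\[
(s_1,\ldots,s_d)=\Lambda\in\cK,\qquad \textstyle\sum_ks_k\le T,\qquad s_{d+1}\le\gamma.
\]
Define $\cN_C$ by dropping the last condition and allowing $\nu$ to be a finite average of such laws with the same $\Lambda$. Both sets are separable under $|\cdot|$ and $W$. Fix a dense sequence in the relevant set, and let $(\hat\Lambda,\check\nu)$ be its first member for which $W(\check\nu,\hat\nu)$ is within $1/n$ of the infimum.

In Setting B the estimator is explicit. By \eqref{mgf}, $F^2$ continues meromorphically to the complement of $[b,\infty)$, where $b=1/\gamma$, and its poles there are the points $1/\lambda_j$. To locate them, set
\[
\hat a=\frac{\log n}{2\max_i\hat Y_i},\qquad z(\zeta)=\hat a+(b-\hat a)\cos\zeta,\qquad
h(\zeta)=\cos\Big(\frac{3\zeta}2-\frac{3\pi}8\Big)-\cos\frac{3\pi}8,
\]
and, with the weight $\Phi(\zeta)=n^{\zeta/\pi}(\log n)^{-h(\zeta)}$, compute
\begin{equation}\label{moments}
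\hat m_k=\frac1{2\pi\ii}\int_{\pi/2-\ii\infty}^{\pi/2+\ii\infty}z(\zeta)^k\,\hat F(z(\zeta))^2\,\Phi(\zeta)\,d\zeta,\qquad k=0,\ldots,2d-1.
\end{equation}
These numbers are real by conjugate symmetry. Form the Hankel matrices $\hat M_r=(\hat m_{k+l+r})_{k,l=0}^{d-1}$, $r=0,1$. If $\hat M_0^{-1}\hat M_1$ exists and has $d$ distinct eigenvalues in $(0,b)$, let $\hat\Lambda$ consist of their reciprocals in decreasing order. Otherwise let $\hat\Lambda$ be a fixed element of $\cK$. For $d=1$ the construction reduces to $\hat\lambda_1=\hat m_0/\hat m_1$. Define
\begin{equation}\label{beta}
\beta_j(\Lambda)=\frac1\pi\arccos\frac{2/\lambda_j-1/\lambda_1}{2/\gamma-1/\lambda_1},\qquad j=1,\ldots,d.
\end{equation}

\begin{theorem}\label{thm-est}
Let model \eqref{model} and Assumption \ref{as} hold, and let $X_1,\ldots,X_n$ be a segment with leading spectrum $\Lambda$. There is a constant $K_0=K_0(d,\cK,\gamma,T,R)$ such that the following hold uniformly over all such laws as $n\to\infty$.

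(a) In Setting A, $\E|\hat\Lambda-\Lambda|\le K_0n^{-1/2}$.

(b) In Setting B, $\mathbb{P}\big(|\hat\lambda_j-\lambda_j|\le(\log n)^{K_0}n^{-\beta_j(\Lambda)}\text{ for }j=1,\ldots,d\big)\to1$.

(c) In Setting C, $\mathbb{P}\big(|\hat\Lambda-\Lambda|\le K_0(\log n)^{-2}\big)\to1$.
\end{theorem}

The exponent has a geometric meaning. The variable $e^{zY_i}$ has finite variance only to the left of the line $\re z=1/(2\lambda_1)$, so that is where $F$ can be estimated directly at rate $n^{-1/2}$. The trailing eigenvalues put singularities on the ray $[1/\gamma,\infty)$. The number $2\beta_j$ is the probability that planar Brownian motion started at $1/\lambda_j$ reaches the line before the ray.

In Setting A the ray carries only the poles $1/\lambda_k$ of $F^2$. The trace condition $\sum_k\lambda_k<\infty$ is precisely the Blaschke condition for these points, familiar from the M\"untz--Sz\'asz theorem, and it allows them to be divided out at a bounded cost. This is why the parametric rate survives in infinite dimensions.

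\section{Structural breaks in the leading eigenvalues}\label{sec:breaks}

\subsection{Testing with moving eigenfunctions}

Fix $\delta\in(0,1/2)$ and one of the three settings. For $\Lambda,\Lambda'\in\cK$, let $\cP_n(\Lambda,\Lambda')$ be the set of laws that satisfy \eqref{model} and Assumption \ref{as} and have the following property: for some $k^*\in[\delta n,(1-\delta)n]$, the curves $X_1,\ldots,X_{k^*}$ and $X_{k^*+1},\ldots,X_n$ are segments with leading spectra $\Lambda$ and $\Lambda'$. The \emph{size} of a test is the supremum of its rejection probability over $\bigcup_{\Lambda\in\cK}\cP_n(\Lambda,\Lambda)$. In Setting C this union contains every law that satisfies \eqref{model}, Assumption \ref{as} and $H_0$.

Let $\hat\Lambda^-$ and $\hat\Lambda^+$ be the estimators of Section \ref{sec:frame} computed from the first and from the last $\lfloor\delta n\rfloor$ curves. For a constant $K$, put
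\[
r_{j,n}(\Lambda)=\begin{cases}Kn^{-1/2}&\text{in Setting A},\\ (\log n)^Kn^{-\beta_j(\Lambda)}&\text{in Setting B},\\ K(\log n)^{-2}&\text{in Setting C},\end{cases}
\]
and reject $H_0$ if $|\hat\lambda_j^+-\hat\lambda_j^-|>r_{j,n}(\hat\Lambda^-)$ for some $j\le d$.

\begin{theorem}\label{thm-test}
Let $\alpha\in(0,1)$. If $K$ is large enough, depending only on $\alpha,\delta,d,\cK,\gamma,T,R$, then for all large $n$

(a) the test has size at most $\alpha$;

(b) it has power at least $1-\alpha$ at every law in $\cP_n(\Lambda,\Lambda')$, for all $\Lambda,\Lambda'\in\cK$ such that $|\lambda_j'-\lambda_j|\ge2r_{j,n}(\Lambda)$ for some $j\le d$.

\noindent In Settings B and C both error probabilities tend to zero uniformly.
\end{theorem}

\subsection{Optimality of the rates}

These tests discard the directions of the curves. The next theorem shows that a test with access to the full curves does no better. Let $e_j$ be the $j$th unit vector of $\mathbb{R}^d$.

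\begin{theorem}\label{thm-low}
Fix $j\le d$ and an interior point $\Lambda$ of $\cK$ with $\lambda_1+\cdots+\lambda_d+2\lambda_d<T$. Let $\Lambda_n'=\Lambda+\Delta_ne_j$, where $\Delta_n>0$ satisfies

(a) $\Delta_n=o(n^{-1/2})$ in Setting A;

(b) $\Delta_n\le n^{-\beta_j(\Lambda)}/\log n$ in Setting B;

(c) $\Delta_n\le c_*(\log n)^{-2}$ and $j=d$ in Setting C, for a small enough $c_*=c_*(\Lambda)>0$.

\noindent Then every sequence of tests $\psi_n$ satisfies
\[
\inf_{P\in\cP_n(\Lambda,\Lambda_n')}\E_P[\psi_n]\le\sup_{P\in\cP_n(\Lambda,\Lambda)}\E_P[\psi_n]+o(1)\qquad(n\to\infty).
\]
This remains true if $\mu$ and $k^*$ are known and the errors are independent and lie in a known subspace of dimension $d+2$.
\end{theorem}

The proof also applies with $k^*=0$, so the estimation rates of Theorem \ref{thm-est} are optimal as well, up to the logarithmic factor in part (b).

The slow rates require both kinds of movement. If only the eigenfunctions move, Setting A applies. If the leading eigenfunctions are fixed on a segment, the average of the $\Gamma_i$ has leading spectrum $\Lambda$ however the trailing eigenvalues move, and ordinary sample eigenvalues estimate the right quantity.

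\subsection{The role of Gaussianity}

The results of ARS need only moment conditions. For the full hypothesis $H_0$, no moment condition is enough.

\begin{pro}\label{pro-imp}
In Assumption \ref{as}, replace Gaussianity by the requirement that the errors be independent and bounded, with independent principal component scores. Let $\Lambda,\Lambda'\in\cK$ have coordinate sums at most $T$. Then, in each of the three settings, every test $\psi_n$ satisfies
\[
\inf_{P\in\cP_n(\Lambda,\Lambda')}\E_P[\psi_n]\le\sup_{P\in\cP_n(\Lambda,\Lambda)}\E_P[\psi_n]
\]
for every $n$ such that $[\delta n,(1-\delta)n]$ contains an integer.
\end{pro}

\section{The exponents for a temperature spectrum}\label{sec:data}

For annual minimum temperature curves at Gayndah before 1950, ARS report the eigenvalue estimates $0.631$, $0.464$, $0.328$, $0.253$ and $0.210$. Table \ref{tab} evaluates \eqref{beta} at these values, taking $\gamma$ to be the $(d+1)$st of them. This illustrates the formula and is not a new analysis of the data.

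\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$d$ & $\gamma$ & $\beta_1$ & $\beta_2$ & $\beta_3$ & $\beta_4$\\ \hline
1 & 0.464 & 0.30 & & & \\
2 & 0.328 & 0.39 & 0.29 & & \\
3 & 0.253 & 0.42 & 0.36 & 0.25 & \\
4 & 0.210 & 0.44 & 0.39 & 0.31 & 0.21\\ \hline
\end{tabular}
\caption{Optimal exponents in Setting B. The parametric value is $0.5$.}
\label{tab}
\end{table}

Within a row, the exponent falls as the eigenvalue approaches the moving part of the spectrum. Down a column it rises, because more of the spectrum is held constant on each segment.

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{as}, the constancy of the leading eigenvalues can be tested with no condition on the eigenfunctions. The optimal rate is parametric, polynomial or logarithmic according to the freedom left to the trailing eigenvalues. The rates in Settings A and C are sharp up to constants, while the exact power of $\log n$ in Setting B remains open. The results concern rates only. The thresholds are conservative and involve a constant that has not been made explicit, no algorithm is given for the minimum distance fits, and finite-sample performance has not been studied.

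\appendix

\section{Proof of Theorem \ref{thm-est}}\label{app:a}

The proof rests on one probabilistic and three analytic lemmas. Write $\ell=\log n$ and $u_j=1/\lambda_j$. The positive constants $C$ and $c$ may change from line to line and depend only on $d,\cK,\gamma,T,R$. ``With high probability'' means with probability tending to one uniformly over the laws in Theorem \ref{thm-est}.

For two jointly Gaussian families, the maximal correlation between square-integrable functions of them equals the maximal correlation between linear functions (Kolmogorov and Rozanov, 1960). Assumption \ref{as}(b) therefore gives
\begin{equation}\label{var}
\mathrm{Var}\Big(\sum_if_i(\varepsilon_i)\Big)\le R\sum_i\mathrm{Var}\big(f_i(\varepsilon_i)\big)
\end{equation}
for real square-integrable $f_i$. Bernoulli's inequality $1-xs\ge(1-x\lambda)^{s/\lambda}$ shows that
\begin{equation}\label{bern}
\prod_k(1-xs_k)\ge(1-x\lambda)^{T/\lambda}\qquad\text{if }0\le s_k\le\lambda,\quad\textstyle\sum_ks_k\le T,\quad0\le x<1/\lambda.
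\end{equation}

\begin{lemma}\label{lem-prob}
Under the conditions of Theorem \ref{thm-est}, $\E W(\hat\nu,\nu)\le Cn^{-1/2}$. Moreover, with high probability,
\[
|\hat a-u_1/2|\le C\frac{\log\ell}{\ell}\qquad\text{and}\qquad
|\hat F(z)^2-F(z)^2|\le\ell^Cn^{-1/2}|z|\quad\text{whenever }\re z=\hat a.
\]
\end{lemma}

\begin{proof}
Let $S(y)=\nu((y,\infty))$ and $S_n(y)=n^{-1}\sum_i1\{Y_i>y\}$. Markov's inequality and \eqref{bern}, used with $x=u_1/2$ and with $x=u_1(1-1/\ell)$, give
\begin{equation}\label{tail}
S(y)\le Ce^{-u_1y/2},\qquad S(y)\le\ell^Ce^{-u_1(1-1/\ell)y}.
\end{equation}
By \eqref{var}, $\E|S_n(y)-S(y)|\le(RS(y)/n)^{1/2}$. Applying \eqref{var} to each coordinate of $\bar\varepsilon=\bar X-\mu$ gives $\E\|\bar\varepsilon\|^2\le RT/n$. The first claim now follows from
\[
W(\hat\nu,\nu)\le\frac1n\sum_i|\hat Y_i-Y_i|+\int_0^\infty|S_n-S|\,dy,\qquad
|\hat Y_i-Y_i|\le\|\varepsilon_i\|\|\bar\varepsilon\|+\tfrac12\|\bar\varepsilon\|^2.
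\]

By \eqref{tail} and a union bound, $\max_iY_i\le\lambda_1(\ell+C\log\ell)$ with high probability. Conversely,
\[
\mathbb{P}\big(Y_i>\lambda_1(\ell-\log\ell)\big)\ge\mathbb{P}(Z_1^2/2>\ell-\log\ell)\ge c\sqrt\ell/n.
\]
The number of these exceedances has mean at least $c\sqrt\ell$, and by \eqref{var} its variance is at most $R$ times its mean. It is thus positive with high probability. Hence, with high probability, $|\max_iY_i-\lambda_1\ell|\le C\log\ell$ and $\max_i|\hat Y_i-Y_i|\le\ell/\sqrt n$. This proves the bound for $\hat a$.

Let $x=u_1/2+C(\log\ell)/\ell$ be the resulting upper bound for $\hat a$, and let $F_n(z)=n^{-1}\sum_ie^{zY_i}$. Integration by parts gives
\[
|F_n(z)-F(z)|\le|z|\int_0^\infty e^{xy}|S_n(y)-S(y)|\,dy,\qquad\re z\le x.
\]
For $y\le2\lambda_1\ell$, the integrand has mean at most $e^{xy}(RS(y)/n)^{1/2}\le\ell^Cn^{-1/2}$. For larger $y$, its mean is at most $2e^{xy}S(y)\le\ell^Ce^{-u_1y/3}$. So the integral is at most $\ell^Cn^{-1/2}$ with high probability. Since $F(x)\le C$ by \eqref{bern}, also $F_n(x)\le C$. For $\re z\le x$ it follows that
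\[
|\hat F(z)-F_n(z)|\le|z|\,\ell n^{-1/2}e^{x\ell/\sqrt n}F_n(x)\le C|z|\,\ell n^{-1/2}
\]
and $|\hat F(z)|+|F(z)|\le\hat F(x)+F(x)\le C$. These bounds give the last claim.
\end{proof}

\begin{lemma}\label{lem-H}
Let $H$ be a finite average of functions $\prod_k(1-zs_k)^{-1/2}$ with $0\le s_k\le1/b$ and $\sum_ks_k\le T$, where $0<b\le1/\gamma$. Then $H$ is holomorphic off $[b,\infty)$, and it is nondecreasing and at least $1$ on $[0,b)$. Let $0\le a\le2b/3$, $0<\eta\le1/2$ and $z=a+(b-a)\cos(\sigma+\ii t)$ with $\eta\le\sigma\le\pi/2$. Then, for every $x\in[0,b)$,
\begin{equation}\label{H1}
|H(z)|\le H(x)\,e^{T|z-x|}\Big(1+\frac{30|z-x|}{b\eta^2}\Big)^{T|z|}.
\end{equation}
In particular,
\begin{equation}\label{H2}
\log|H(z)|\le C\log(1/\eta)\,e^{5|t|/4}.
\end{equation}
\end{lemma}

\begin{proof}
With principal square roots, the products converge locally uniformly off $[b,\infty)$. This gives the first assertions. For $0<s\le1/b$, write $1/s=a+(b-a)\cosh r$ and $\zeta=\sigma+\ii t$. Since $|\sin(\sigma/2+\ii y)|\ge\sin(\sigma/2)\cosh y$,
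\begin{align*}
|1/s-z|&=2(b-a)\Big|\sin\frac{\zeta+\ii r}2\,\sin\frac{\zeta-\ii r}2\Big|\\
&\ge(b-a)\sin^2(\sigma/2)(\cosh t+\cosh r)\ge\frac{\eta^2}{\pi^2}\Big(\frac1s-a\Big).
\end{align*}
As $as\le2/3$, this yields $|1-zs|\ge\eta^2/30$. Now use
\[
\frac{1-xs_k}{|1-zs_k|}\le1+\frac{s_k|z-x|}{|1-zs_k|}.
\]
If $s_k|z|\le1/2$, the right side is at most $e^{2s_k|z-x|}$. There are at most $2T|z|$ other indices, and for each of them it is at most $1+30|z-x|/(b\eta^2)$. Multiplying, taking square roots and averaging gives \eqref{H1}. For \eqref{H2}, take $x=0$ and use $|z|\le b\cosh t$.
\end{proof}

The function $h$ was chosen to dominate the growth in \eqref{H2}. Indeed $\cos(3\pi/8)>1/3$, so
\begin{equation}\label{h}
\re h(\sigma+\ii t)\ge\tfrac13\big(\cosh(3t/2)-1\big),\qquad0\le\sigma\le\pi/2.
\end{equation}

The next two lemmas use the following \emph{matching argument}. Let $x_1>\cdots>x_m$ and $y_1>\cdots>y_m$ have spacings at least $c$, and suppose that $\prod_k|x_j-y_k|\le\omega$ for every $j$. All factors but the smallest are at least $c/2$, so each $x_j$ lies within $C\omega$ of some $y_{k(j)}$. For small $\omega$ the map $j\mapsto k(j)$ is strictly increasing. Hence $|x_j-y_j|\le C\omega$ for all $j$.

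\begin{lemma}\label{lem-A}
If $(\Lambda,\nu),(\tilde\Lambda,\tilde\nu)\in\cN_A$, then $|\Lambda-\tilde\Lambda|\le CW(\nu,\tilde\nu)$.
\end{lemma}

\begin{proof}
Put $\omega=W(\nu,\tilde\nu)$. The moment generating functions $F,\tilde F$ of the two laws satisfy
\begin{equation}\label{cf}
|F(z)^2-\tilde F(z)^2|\le2\omega|z|,\qquad\re z=0,
\end{equation}
because $y\mapsto e^{zy}$ then has modulus one and Lipschitz constant $|z|$. Let $p(z)=\prod_k(1-zs_k)$ and $\tilde p(z)=\prod_k(1-z\tilde s_k)$ be formed from the two full spectra. These functions are entire, with $F^2=1/p$ and $\tilde F^2=1/\tilde p$. Define
\[
\Psi(z)=\frac{p(z)-\tilde p(z)}{z\,p(-z)\,\tilde p(-z)}.
\]
For $\re z\ge0$ one has $|p(-z)|\ge\max\{1,|p(z)|\}$, and likewise for $\tilde p$. The singularity at zero is removable. So $\Psi$ is holomorphic on the closed right half-plane, and $|\Psi(z)|\le2/|z|$ there.

On the imaginary axis $|p(-z)|=|p(z)|$, so $|\Psi|\le2\omega$ by \eqref{cf}. The maximum principle extends this bound to the half-plane. At $z=u_j$, where $p$ vanishes, it gives
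\[
|\tilde p(u_j)|\le2\omega u_je^{2Tu_j},\qquad j\le d.
\]
By \eqref{bern}, $\prod_{k>d}(1-u_j\tilde s_k)\ge(1-u_j\gamma)^{T/\gamma}\ge c$. Hence $\prod_{k\le d}|\lambda_j-\tilde\lambda_k|\le C\omega$, and the matching argument proves the claim for small $\omega$. For all other $\omega$ it holds because $\cK$ is bounded.
\end{proof}

\begin{lemma}\label{lem-C}
There is $\omega_0>0$ such that $|\Lambda-\tilde\Lambda|\le C(\log\omega)^{-2}$ whenever $(\Lambda,\nu),(\tilde\Lambda,\tilde\nu)\in\cN_C$, $0<\omega\le\omega_0$ and $W(\nu,\tilde\nu)\le\omega$.
\end{lemma}

\begin{proof}
By symmetry assume $\tilde u_d\le u_d$. In this proof put $b=\tilde u_d$, $p(z)=\prod_{k<d}(1-z\lambda_k)$ and $\tilde p(z)=\prod_{k<d}(1-z\tilde\lambda_k)$. Then $F^2=H^2/p$ and $\tilde F^2=\tilde H^2/\tilde p$, where $H$ and $\tilde H$ collect the eigenvalues of index at least $d$. Both satisfy the conditions of Lemma \ref{lem-H}, which is applied with $a=0$. Let
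\[
D=\tilde pH^2-p\tilde H^2,\qquad N=H^2+\tilde H^2,\qquad\eta=\frac B{\log(1/\omega)},\qquad x_k=b\cos(k\eta).
\]
The constant $B\ge1$ is chosen below. Until then, $C$ and $c$ do not depend on $B$, and $\omega$ is assumed small given $B$. Since $x_1-x_4\le8b\eta^2$, \eqref{H1} and monotonicity give
\begin{equation}\label{doubling}
2\le N(x_1)\le CN(x_4)\le CN(x_2).
\end{equation}

\emph{Step 1: a bound for $D$ on the real axis.} Let $\zeta=\sigma+\ii t$ with $\eta\le\sigma\le\pi/2$, and let $z=b\cos\zeta$. Three estimates are available.
\begin{itemize}\itemsep-.3ex
\item If $\sigma=\eta$ and $|t|\le1$, then $|z-x_1|\le C|\zeta|^2$, so \eqref{H1} gives $|D(z)|\le CN(x_1)|\zeta/\eta|^C$.
\item Throughout the strip, \eqref{H2} gives $\log|D(z)|\le C\log(1/\eta)e^{5|t|/4}$.
\item If $\sigma=\pi/2$, then $z$ is imaginary and \eqref{cf} gives $|D(z)|\le C\omega(1+|z|)^{2d}$.
\end{itemize}
For a large enough integer $J$, independent of $B$ and $\omega$, it follows from \eqref{h} that
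\[
\Psi(\zeta)=D(b\cos\zeta)\,(\eta/\zeta)^J\,\eta^{Jh(\zeta)}
\]
is bounded on the strip, with $|\Psi|\le CN(x_1)$ on its left edge and $|\Psi|\le C\omega$ on its right edge. The three-lines theorem yields
\begin{equation}\label{three}
|D(b\cos\sigma)|\le CN(x_1)\,(\sigma/\eta)^J\eta^{-Jh(\sigma)}\,\omega^{(\sigma-\eta)/2},\qquad\eta\le\sigma\le\pi/2.
\end{equation}

\emph{Step 2: the first $d-1$ eigenvalues.} For $k<d$, choose $\sigma$ with $b\cos\sigma=\tilde u_k$. Then $\sigma\ge c$. Since $N(x_1)\le\eta^{-C}$ by \eqref{H2}, the right side of \eqref{three} is at most $\omega^c$. Also $\tilde p(\tilde u_k)=0$ and $\tilde H(\tilde u_k)\ge1$, so $|p(\tilde u_k)|\le\omega^c$. The matching argument gives $|\lambda_k-\tilde\lambda_k|\le C\omega^c$ for $k<d$. On $[x_4,b]$ one has $|\tilde p|\ge c$, and therefore $|p/\tilde p-1|\le C\omega^c$.

\emph{Step 3: the $d$th eigenvalue.} Take $\sigma=2\eta$ and $\sigma=4\eta$ in \eqref{three}. There $h(\sigma)\le6\eta$, so $(\sigma/\eta)^J\eta^{-Jh(\sigma)}\le C$, while $\omega^{(\sigma-\eta)/2}\le e^{-B/2}$. With \eqref{doubling} and Step 2,
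\[
|H^2-\tilde H^2|\le C(e^{-B/2}+\omega^c)\,N\qquad\text{at }x_2\text{ and at }x_4.
\]
Fix $B$, and then $\omega_0$, so that the factor in front of $N$ is at most $1/11$. Then $5/6\le H^2/\tilde H^2\le6/5$ at both points. Every term of $\tilde H$ contains the factor $(1-z/b)^{-1/2}$, and the other factors are nondecreasing. Thus
\[
\frac{\tilde H(x_2)^2}{\tilde H(x_4)^2}\ge\frac{1-\cos4\eta}{1-\cos2\eta}=4\cos^2\eta\ge3,
\qquad\text{and so}\qquad\frac{H(x_2)^2}{H(x_4)^2}\ge3\Big(\frac56\Big)^2>2.
\]
If $u_d=b$, then $\lambda_d=\tilde\lambda_d$. Otherwise the logarithmic derivative of $H^2$ on $[0,b)$ is at most $T/(1-b/u_d)$. Since $x_2-x_4\le8b\eta^2$, this gives $\log2\le8bT\eta^2/(1-b/u_d)$. In either case $|\lambda_d-\tilde\lambda_d|\le C\eta^2$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-est}]
In Settings A and C the true pair $(\Lambda,\nu)$ belongs to $\cN_A$ and $\cN_C$, respectively. Hence $W(\check\nu,\nu)\le2W(\hat\nu,\nu)+1/n$. Part (a) follows from Lemmas \ref{lem-prob} and \ref{lem-A}. Part (c) follows from Lemmas \ref{lem-prob} and \ref{lem-C} with $\omega=n^{-1/4}$.

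For part (b), let $b=1/\gamma$ and work on the event of Lemma \ref{lem-prob}, with $n$ large. Then $0\le\hat a\le2b/3$. On the path in \eqref{moments} one has $\re z(\zeta)=\hat a$ and $|\Phi(\zeta)|=\sqrt n\,\ell^{-\re h(\zeta)}$. By Lemma \ref{lem-prob} and \eqref{h}, replacing $\hat F^2$ by $F^2$ changes $\hat m_k$ by at most $\ell^C$.

Write $F^2=H^2/p$ as in \eqref{mgf}, with $p(z)=\prod_{j\le d}(1-z\lambda_j)$, and move the path to $\re\zeta=\eta=1/\ell$. By \eqref{H2} and \eqref{h}, the integrand tends to zero uniformly in the strip as $|\operatorname{Im}\zeta|\to\infty$. The map $z(\cdot)$ is injective on the strip, so the poles crossed are simple and lie at
\[
\zeta_j=\arccos\frac{u_j-\hat a}{b-\hat a}=\pi\beta_j(\Lambda)+O\Big(\frac{\log\ell}\ell\Big),\qquad j=1,\ldots,d.
\]
On the new path $|n^{\zeta/\pi}|=e^{1/\pi}$, and $|p(z(\zeta))|\ge c$ because the $\zeta_j$ stay away from zero. The integral along it is therefore at most
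\[
C\int_{-\infty}^\infty\exp\Big\{\log\ell\,\Big[Ce^{5|t|/4}-\tfrac13\big(\cosh(3t/2)-1\big)\Big]\Big\}dt\le\ell^C.
\]
The residue theorem now gives
\[
\Big|\hat m_k-\sum_{j=1}^dw_ju_j^k\Big|\le\ell^C,\qquad w_j=\frac{H(u_j)^2\,\Phi(\zeta_j)}{p'(u_j)\,z'(\zeta_j)}.
\]
Since $H(u_j)\ge1$, one has $|w_j|\ge\ell^{-C}n^{\beta_j(\Lambda)}$.

Let $V=(u_j^k)_{0\le k<d,\,1\le j\le d}$, $U=\mathrm{diag}(u_j)$ and $D=\mathrm{diag}(w_j)$. The Vandermonde matrix $V$ has a bounded inverse, uniformly on $\cK$. Hence $\hat M_r=V(DU^r+E_r)V^\top$, where the entries of $E_0$ and $E_1$ are bounded by $\ell^C$. As $E_0D^{-1}\to0$, the matrix $\hat M_0$ is invertible, and $\hat M_0^{-1}\hat M_1$ is similar to
\[
(D+E_0)^{-1}(DU+E_1)=U+D^{-1}(I+E_0D^{-1})^{-1}(E_1-E_0U).
\]
The entries in row $j$ of the last term are bounded by $\ell^C/|w_j|$. The $j$th Gershgorin disc is thus contained in the disc of radius $\ell^Cn^{-\beta_j(\Lambda)}$ about $u_j$. These $d$ discs are disjoint, so each contains exactly one eigenvalue. That eigenvalue is real because $\hat M_0^{-1}\hat M_1$ is real, and it lies in $(0,b)$. Taking reciprocals proves (b).
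\end{proof}

\section{Proofs of Theorems \ref{thm-test} and \ref{thm-low} and Proposition \ref{pro-imp}}\label{app:b}

\begin{proof}[Proof of Theorem \ref{thm-test}]
Under a law in $\cP_n(\Lambda,\Lambda')$, the first and the last $\lfloor\delta n\rfloor$ curves are segments with leading spectra $\Lambda$ and $\Lambda'$. Theorem \ref{thm-est} applies to each. In Settings A and C, for large $K$, both estimation errors are at most $r_{j,n}/3$ with probability at least $1-\alpha$ and $1-o(1)$, respectively. On this event the test decides correctly.

In Setting B take $K\ge K_0+2$. With high probability,
\[
|\hat\lambda_j^--\lambda_j|\le r_{j,n}(\Lambda)/\ell\qquad\text{and}\qquad|\hat\lambda_j^+-\lambda_j'|\le r_{j,n}(\Lambda')/\ell,\qquad j\le d.
\]
Near $\cK$, each $\beta_j$ is Lipschitz and bounded away from zero. Hence $r_{j,n}(\hat\Lambda^-)/r_{j,n}(\Lambda)\to1$ uniformly. If $|\Lambda-\Lambda'|\le1/\ell$, then $r_{j,n}(\Lambda')\le Cr_{j,n}(\Lambda)$, both errors are $o(r_{j,n}(\Lambda))$, and the decision is correct in cases (a) and (b). If $|\Lambda-\Lambda'|>1/\ell$, the test rejects, because all errors and thresholds are $O(n^{-c})$.
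\end{proof}

Parts (b) and (c) of Theorem \ref{thm-low} come from one construction, in which a change of $\lambda_j$ is imitated by a change in the distribution of the trailing eigenvalues. Constants may now depend on $\Lambda$, and $n$ is large. Put
\[
u=\frac1{\lambda_j},\qquad u'=\frac1{\lambda_j+\Delta_n},\qquad\theta=u-u'\le u^2\Delta_n,\qquad a=\frac{u_1}2+\frac1\ell,\qquad L=\frac{\ell+2\log\ell}\pi.
\]
Let $b=1/\gamma$ in Setting B and $b=u+\ell^{-2}$ in Setting C. Write $g=b-u$ and $\omega=e^{-L\pi/2}=1/(\ell\sqrt n)$. On $\Omega=\{\re v>a\}\setminus[b,\infty)$ define
\[
\zeta(v)=\arccos\frac{v-a}{b-a}.
\]
Its real part lies between $0$ and $\pi/2$. The boundary values of the real part are $0$ on the slit and $\pi/2$ on the line $\re v=a$. The assumptions on $\Delta_n$ ensure that
\begin{equation}\label{key}
\theta\,e^{L\zeta(u')}\le g.
\end{equation}
Indeed, in Setting B one has $\zeta(u')=\pi\beta_j+O(1/\ell)$, so the left side is $O(\ell^{2\beta_j-1})=o(1)$, while $g$ is fixed. In Setting C, $\theta\le c_*u^2g$. If $c_*u^2\le1$, then $b-u'\le2\ell^{-2}$, so $\zeta(u')\le C/\ell$ and $e^{L\zeta(u')}\le C$, with $C$ independent of $c_*$. A small enough $c_*$ then gives \eqref{key}.

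Let $m(v)=c_0v^{-1}(v-u)^{-1/2}$ for $v\ge b$, where $c_0$ makes $m(v)/v$ a probability density. Note that $c\le c_0\le C$. An exponential variable whose rate is drawn from this density has moment generating function
\[
G(z)=\int_b^\infty\frac{m(v)}{v-z}\,dv.
\]

\begin{lemma}\label{lem-mimic}
There are probability densities $f_0,f_1$ on $(0,\infty)$ with the following properties.

(a) $f_1$ has moment generating function $(1-z/u)^{1/2}(1-z/u')^{-1/2}G(z)$ for $z<u'$.

(b) $f_0$ is a mixture of exponential densities with rates in $[b,\infty)$, and $f_0\ge c$ on $(0,1]$.

(c) $f_1-f_0=E-\bar Ef_0$, where $|E(y)|\le C\omega e^{-ay}$ and $\bar E=\int_0^\infty E(y)\,dy$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the measure on $(u',u)$ with density $\pi^{-1}\{(u-t)/(t-u')\}^{1/2}$. Its mass is $\theta/2$, and the Stieltjes transform of the arcsine law gives
\[
\varrho(z):=\Big(\frac{u-z}{u'-z}\Big)^{1/2}=1+\int\frac{\kappa(dt)}{t-z},\qquad z\in\mathbb{R}\setminus[u',u].
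\]
By partial fractions,
\[
\frac{\varrho(z)}{v-z}=\frac{\varrho(v)}{v-z}+\int\frac{\kappa(dt)}{(v-t)(t-z)},\qquad z<u',\quad v\ge b.
\]
With $s=(u'/u)^{1/2}$, the function in (a) equals $s\varrho(z)G(z)$. It is therefore the moment generating function of
\begin{equation}\label{f1}
f_1(y)=s\int_b^\infty\varrho(v)m(v)e^{-vy}dv+s\int G(t)e^{-ty}\kappa(dt).
\end{equation}
This function is positive, and it integrates to $s\varrho(0)G(0)=1$.

The second term of \eqref{f1} involves rates $t<b$, which must be replaced. For $t\in[u',u]$ and $y>0$, apply Cauchy's formula on $\Omega$, at the point $t$, to $v\mapsto v^{-1}e^{-vy-L\zeta(v)}$. This function is continuous up to the line and up to each side of the slit. The Cauchy integrand is $O(|v|^{-2})$, so large arcs contribute nothing. After multiplication by $te^{L\zeta(t)}$, the slit and the line give the two terms in
\[
e^{-ty}=\int_b^\infty A_t(v)e^{-vy}dv+E_t(y).
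\]
Both $A_t$ and $E_t$ are real by conjugate symmetry. Since $|e^{-L\zeta}|$ equals $1$ on the slit and $\omega$ on the line, and since $\zeta(t)\le\zeta(u')$ and $t-a\ge c$,
\[
|A_t(v)|\le\frac{u\,e^{L\zeta(u')}}{\pi v(v-u)},\qquad|E_t(y)|\le Ce^{L\zeta(u')}\omega e^{-ay}.
\]
Substitution in \eqref{f1} gives $f_1(y)=\int_b^\infty\tilde m(v)e^{-vy}dv+E(y)$, where
\[
\tilde m(v)=s\varrho(v)m(v)+s\int G(t)A_t(v)\kappa(dt),\qquad E(y)=s\int G(t)E_t(y)\kappa(dt).
\]

For $t\le u$ one has $G(t)\le c_0b^{-1}\int_b^\infty(v-u)^{-3/2}dv=2c_0/(b\sqrt g)$. With \eqref{key}, this gives $|E(y)|\le C\sqrt g\,\omega e^{-ay}\le C\omega e^{-ay}$ and
\[
\int G(t)|A_t(v)|\kappa(dt)\le\frac{c_0\sqrt g}{\pi v(v-u)}\le\frac{m(v)}\pi,\qquad v\ge b.
\]
Further, $\theta\le g$ implies $2^{-1/2}\le\varrho(v)\le1$ for $v\ge b$. As $s\to1$, it follows that $m/3\le\tilde m\le2m$. Since $|\bar E|\le C\omega$, the function
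\[
f_0(y)=\frac1{1-\bar E}\int_b^\infty\tilde m(v)e^{-vy}dv
\]
is a probability density satisfying (b). Finally $f_1=(1-\bar E)f_0+E$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
Take $\mu=0$ and independent curves in a fixed subspace, identified with $\mathbb{R}^{d+2}$. For part (a), keep the eigenfunctions fixed and set the trailing eigenvalues to zero. The Kullback--Leibler divergence between the laws with and without the break is then $O(n\Delta_n^2)=o(1)$, and Pinsker's inequality gives the claim.

For parts (b) and (c), let $O$ be a Haar distributed orthogonal matrix, $Z$ a standard normal vector and $v\ge b$ a random rate, all independent. Let $Q_0$ be the law of
\[
X=O\,\mathrm{diag}(\lambda_1,\ldots,\lambda_d,1/v,1/v)^{1/2}Z
\]
when $v$ follows the mixing law of $f_0$. Let $Q_1$ be defined in the same way, with $\Lambda_n'$ in place of $\Lambda$ and with $v$ drawn from the density $m(v)/v$.

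Given $(O,v)$, the vector $X$ is Gaussian with trace at most $T$. Its trailing eigenvalues are at most $1/b$, which equals $\gamma$ in Setting B and is smaller than $\lambda_d$ in Setting C. Hence
\[
P_0=Q_0^{\otimes n}\qquad\text{and}\qquad P_1=Q_0^{\otimes k^*}\otimes Q_1^{\otimes(n-k^*)}
\]
are mixtures of laws in $\cP_n(\Lambda,\Lambda)$ and in $\cP_n(\Lambda,\Lambda_n')$, respectively. It suffices to show that their total variation distance tends to zero.

Under both $Q_0$ and $Q_1$, the direction of $X$ is uniform and independent of its norm. Given $v$, the two trailing coordinates contribute an exponential variable of rate $v$ to $\|X\|^2/2$. By Lemma \ref{lem-mimic}(a), under $Q_r$ the variable $\|X\|^2/2$ is therefore distributed as $\frac12\sum_{k\le d}\lambda_kZ_k^2$ plus an independent variable with density $f_r$, for $r=0,1$. Let $q(y)=(u_1/\pi y)^{1/2}e^{-u_1y}$ be the density of $\lambda_1Z_1^2/2$. The data processing inequality gives
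\[
\chi^2(Q_1,Q_0)\le\int_0^\infty\frac{(q*f_1-q*f_0)^2}{q*f_0}\,dy\le2\int_0^\infty\frac{(q*E)^2}{q*f_0}\,dy+2\bar E^2.
\]
Since $q$ is decreasing and $f_0\ge c$ on $(0,1]$, one has $(q*f_0)(y)\ge c\min(1,y)q(y)$. Also
\[
|q*E|(y)\le C\omega e^{-ay}\int_0^\infty q(x)e^{ax}dx\le C\omega e^{-ay}.
\]
As $2a-u_1=2/\ell$, it follows that
\[
\chi^2(Q_1,Q_0)\le C\omega^2\int_0^\infty(y^{-1/2}+y^{1/2})e^{-2y/\ell}dy+C\omega^2\le C\omega^2\ell^{3/2}=\frac C{n\sqrt\ell}.
\]
Therefore $\chi^2(P_1,P_0)\le\{1+C/(n\sqrt\ell)\}^n-1\to0$, and the total variation distance tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-imp}]
Extend $\Lambda$ and $\Lambda'$ by entries in $[0,\gamma]$ to vectors $s,s'$ of a common finite length $N$, each with sum $T$. In a fixed subspace of dimension $N$, let $\varepsilon_i=O_i(\sqrt{s_k}\,\xi_{i,k})_{k\le N}$, where the $O_i$ are orthogonal and the $\xi_{i,k}$ are independent random signs. This defines a law in $\cP_n(\Lambda,\Lambda)$. Using $s'$ for $i>k^*$ defines a law in $\cP_n(\Lambda,\Lambda')$. Now average over independent Haar distributed $O_i$. In both cases the errors become independent and uniform on the sphere of radius $\sqrt T$. The two mixtures coincide, which proves the claim.
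\end{proof}

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ars} Aue, A., Rice, G.\ and S\"onmez, O.\ (2018). Structural break analysis for spectrum and trace of covariance operators. arXiv:1804.03255.
\bibitem{bg} Brown, H.J.\ and Grabovsky, Y.\ (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\bibitem{ca} Carleman, T.\ (1926). {\it Les fonctions quasi analytiques}. Gauthier-Villars, Paris.
\bibitem{dk} Dette, H.\ and Kutta, T.\ (2021). Detecting structural breaks in eigensystems of functional time series. {\it Electronic Journal of Statistics} 15, 944--983.
\bibitem{dp} D\"ornemann, N.\ and Paul, D.\ (2024). Detecting spectral breaks in spiked covariance models. arXiv:2404.19176.
\bibitem{hw} Hall, P.\ and Welsh, A.H.\ (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it The Annals of Statistics} 12, 1079--1084.
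\bibitem{ktu} Kao, C., Trapani, L.\ and Urga, G.\ (2018). Testing for instability in covariance structures. {\it Bernoulli} 24, 740--771.
\bibitem{kr} Kolmogorov, A.N.\ and Rozanov, Yu.A.\ (1960). On strong mixing conditions for stationary Gaussian processes. {\it Theory of Probability and Its Applications} 5, 204--208.
\bibitem{mo} Moen, P.A.J.\ (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\bibitem{ns} Neyman, J.\ and Scott, E.L.\ (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} 16, 1--32.
\bibitem{psw} Polyanskiy, Y., Suresh, A.T.\ and Wu, Y.\ (2017). Sample complexity of population recovery. {\it Proceedings of the Conference on Learning Theory}, PMLR 65.
\bibitem{ss} Sakurai, T.\ and Sugiura, H.\ (2003). A projection method for generalized eigenvalue problems using numerical integration. {\it Journal of Computational and Applied Mathematics} 159, 119--128.
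\bibitem{tr} Trefethen, L.N.\ (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT Numerical Mathematics} 60, 901--915.
\end{thebibliography}

\end{document}
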